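\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\To}{T_{o}}
\newcommand{\Tuo}{T_{uo}}
\newcommand{\PT}{P_{T}}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\mn}{\mathsf{min}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lend}{\mathsf{e}}
\newcommand{\lh}{\mathsf{h}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}
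\newcommand{\EXPSPACE}{\textsc{ExpSpace}\xspace}
\newcommand{\TWOEXP}{2-\textsc{ExpSpace}\xspace}

\begin{document}

\title{Spectra and Complexity of Relabeling Observation Consistency in Groups of Identical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relabeling observation consistency (ROC) is one of the conditions that together guarantee maximal permissiveness of scalable supervisors for multi-agent discrete-event systems. Its verification is \textsc{PSpace}-complete for an explicitly given plant. We study plants that consist of $n$ copies of one template and have no shared events. First, we determine how ROC can depend on $n$: a set of positive integers is the set of group sizes for which some template is ROC if and only if it contains $1$ and is decidable in space polynomial in $n$. For instance, there is a template that is ROC for $n\ge2$ agents exactly when $n$ is prime. Second, we show that verifying ROC for a deterministic template and a number of agents given in binary is complete for doubly exponential space, even with four observable template events. Running the known algorithm on the full product of the agents thus attains the optimal complexity class, although the agents are identical and never synchronize.
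\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Partial observation, Parameterized verification, Computational complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A multi-agent discrete-event system is built from groups of agents, and the agents of a group are copies of one template. Liu \emph{et al.}~\cite{LCL19,LKL22} design supervisors for such systems on the template level, so that one supervisor serves any number of agents. Under partial observation, their guarantee of maximal permissiveness assumes that the map forgetting the identities of the agents is \emph{relabeling observation consistent} (ROC). Unlike the supervisor, this assumption refers to the actual number of agents.

Masopust~\cite{ROC} proved that ROC is decidable, and \PSPACE-complete when the plant is given as one automaton. He also proved that a plant whose groups have disjoint alphabets and disjoint templates is ROC if and only if each group is, and that a group can fail ROC even if its agents share no events. The single group is therefore the basic case. For it, his algorithm runs on the product of all agents~\cite[Rem.~20]{ROC}, and so needs space exponential in their number.

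Two improvements suggest themselves, both familiar from the verification of identical processes. One is a \emph{cutoff}: test a few small groups and infer the answer for the large ones~\cite{EK00}. The other is \emph{counting}: record how many agents are in each state instead of the state of each agent~\cite{GS92}. We determine how far these ideas go for ROC. Throughout, the agents share no events.

\subsubsection*{Contributions}
The \emph{spectrum} of a template is the set of all $n$ for which the group of $n$ copies is ROC. We show that the spectra are exactly the sets that contain $1$ and are decidable in space polynomial in $n$ (Theorem~\ref{thm:spectra}). Hence the answers for finitely many sizes imply nothing, in general, about any other size $n\ge2$, and they need not stabilize or become periodic. There is a fixed template for which deciding ROC, with only $n$ as the input and $n$ in binary, is \EXPSPACE-complete (Corollary~\ref{cor:fixed}).

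The upper bound in this characterization saves an exponential over the product, for each fixed template. It rests on an exchange argument: once ROC holds for some size $k\ge2$, counting is exact for all sizes $n\ge k$ (Lemma~\ref{lem:exchange}). The resulting procedure has to know such a $k$, or know that there is none.

We then show that no uniform procedure achieves this saving. If a deterministic template and $n$ in binary form the input, verifying ROC is \TWOEXP-complete, even with four observable template events (Theorem~\ref{thm:complete}). In particular, no algorithm works in space $n^{q(|H|)}$, where $q$ is a polynomial and $|H|$ is the size of the template; this needs no unproved assumption. For infinitely many $n$, the construction gives a template with $O(\log^2 n)$ states whose shortest violation of ROC for $n$ agents has length doubly exponential in $n$ (Corollary~\ref{cor:long}).

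\subsubsection*{Related results}
The closest work is~\cite{ROC}, from which we take the encoding of compatible pairs by single strings and the upper bound for explicit plants. The local companion of ROC is treated in~\cite{LOC}, and the hierarchical conditions in~\cite{MOC}, in both cases for explicit plants. Rohloff and Lafortune~\cite{RL06} study the verification of similar modules that interact. The term \emph{spectrum}, and the idea of describing all spectra by a complexity class, come from finite model theory~\cite{JS74}. Characterizations by space classes are known for populations of communicating agents~\cite{CMNPS11}.

Our reductions use several known ideas. Accepting the incorrect encodings of a computation goes back to Meyer and Stockmeyer~\cite{MS72}, and was combined with interleaving by Mayer and Stockmeyer~\cite{MS94}. Letting a system without zero tests react to a false zero test is the technique of Jan\v{c}ar~\cite{Jancar95}, which Hirshfeld~\cite{Hirshfeld93} carried over to nets without communication. The objections of Section~\ref{sec:complete} act like the conjunctive guards of~\cite{EK00}. What is specific to ROC is that a group is compared with itself: all agents run the same automaton, and every way of distributing roles among them has to be accounted for.

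\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\overline L$ for the prefix closure of a language $L$. Deterministic finite automata (DFAs) may have partial transition functions, and NFA stands for nondeterministic finite automaton. The classes \PSPACE, \EXPSPACE, and \TWOEXP consist of the problems decidable in space $q(\ell)$, $2^{q(\ell)}$, and $2^{2^{q(\ell)}}$, respectively, for a polynomial $q$ in the input length $\ell$.

A \emph{template} is a DFA $H$ with all states final over an alphabet $T=\To\mathbin{\dot\cup}\Tuo$ of observable and unobservable events, which we also call letters. Its language is denoted by $K$. Every nonempty prefix-closed regular language is the language of a template. \emph{Agent} $i$ is the copy of $H$ over $T\times\{i\}$, and $L_n$ is the shuffle of the languages of the agents $1,\dots,n$. The \emph{relabeling} is the morphism $R$ with $R(a,i)=a$. The morphisms $P$ and $\PT$ erase the unobservable events of the agents and of the template, respectively.

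\begin{definition}[ROC~\cite{LKL22}]\label{def:roc}
The template $H$ is \emph{ROC for $n$ agents} if, whenever $s\in L_n$ and $t\in R(L_n)$ satisfy $\PT(R(s))=\PT(t)$, some $s'\in L_n$ has $R(s')=t$ and $P(s')=P(s)$.
\end{definition}

The \emph{spectrum} $\Spec(H)$ is the set of all $n\ge1$ for which $H$ is ROC for $n$ agents. It contains $1$, because $R$ is injective for one agent.

\begin{problem}[Group ROC verification]\label{prob:group}
Given a template $H$ and a number $n\ge1$ in binary, decide whether $n\in\Spec(H)$.
\end{problem}

Both lower bounds start from tilings. A \emph{tiling system} $(\Theta,D,C)$ consists of a finite set $\Theta$ of tiles, a DFA $D$ over $\Theta\cup\{\$\}$, and a relation $C\subseteq\Theta\times\Theta$. A \emph{solution of width $W$} is a string $w_1\$\cdots w_\ell\$\in L(D)$ with $\ell\ge1$ and \emph{rows} $w_i\in\Theta^W$, in which the tiles at equal positions of consecutive rows are related by $C$. We use the standard encoding of computations by tilings, with $D$ checking the horizontal and the border constraints.

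\begin{lemma}[see~\cite{vEB97}]\label{lem:tiling}
From a Turing machine $M$, one can compute in polynomial time a tiling system with the following property. For every $W\ge1$, it has a solution of width $W$ if and only if $M$, started on $W$ blank cells of which the first and the last are marked, accepts without leaving these cells.
\end{lemma}

\section{Scenarios and Their Traces}\label{sec:scen}
A \emph{scenario} for $n$ agents is a string $t\in T^*$, its \emph{template string}, in which every observable letter carries a \emph{label} from $[n]$. Scenarios are the strings over the pairing alphabet of~\cite{ROC}. Two scenarios are \emph{similar} if they have the same template string. A scenario is \emph{admissible} if, for every $i$, the letters labeled $i$ form a string of $\PT(K)$.

A \emph{run} on a scenario assigns each letter to an agent, which \emph{reads} it, so that observable letters are read by the agents in their labels and every agent reads a string of $K$. A scenario with a run is \emph{realized}, and it is then admissible. Both properties are invariant under renaming the agents. A \emph{violation} is an admissible scenario that is similar to a realized one but is not realized.

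\begin{lemma}\label{lem:scen}
We have $n\in\Spec(H)$ if and only if there is no violation for $n$ agents.
\end{lemma}
\begin{proof}
A pair of a template string $t$ and an observation $x$ with $R(x)=\PT(t)$ is the same as a scenario: copy the agent indices of $x$ to the observable letters of $t$. Its runs correspond to the strings $s'\in L_n$ with $R(s')=t$ and $P(s')=x$. Hence $t\in R(L_n)$ if and only if the scenario is similar to a realized one. Since the agents share no events, $P(L_n)$ is the shuffle of $n$ copies of $\PT(K)$, and so $x\in P(L_n)$ if and only if the scenario is admissible.
\end{proof}

Fix a DFA $O$ for $\PT(K)$ with all states final. The \emph{trace} of an admissible scenario is obtained by replacing each label $i$ by the state that $O$ reaches on the earlier letters labeled $i$. It records which transitions of $O$ are taken, but not who takes them.

\begin{lemma}\label{lem:exchange}
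Let $2\le k\le n$ and $k\in\Spec(H)$. If two admissible scenarios $\xi,\xi'$ for $n$ agents have the same trace and $\xi$ is realized, then so is $\xi'$.
\end{lemma}
\begin{proof}
Consider the first position at which $\xi$ and $\xi'$ differ, say with labels $i$ and $j$. Since the traces agree, the agents $i$ and $j$ are in the same state of $O$ just before this position. Let $\xi''$ arise from $\xi$ by exchanging the labels $i$ and $j$ from this position on. Then $\xi''$ is admissible, has the same trace, and has a longer common prefix with $\xi'$. By induction, it suffices to realize $\xi''$.

Fix a run on $\xi$ and a set $J$ of $k$ agents containing $i$ and $j$. Restrict $\xi$ and $\xi''$ to the positions that the agents of $J$ read in this run. The restrictions are similar scenarios for $k$ agents; the first is realized and the second is admissible. By Lemma~\ref{lem:scen}, the second has a run. Together with the unchanged strings of the agents outside $J$, it forms a run on $\xi''$.
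\end{proof}

\section{A Characterization of the Spectra}\label{sec:spectra}

\subsection{The Upper Bound}

\begin{proposition}\label{prop:upper}
For every fixed template $H$, membership of $n$ in $\Spec(H)$ is decidable in space polynomial in $n$.
\end{proposition}
\begin{proof}
The claim is trivial if $\Spec(H)=\{1\}$. Otherwise, let $k\ge2$ be the least element of $\Spec(H)\setminus\{1\}$. It is enough to treat $n\ge k$.

Let $\mathcal A_n$ be the automaton whose states are the multisets of $n$ states of $O$. An observable letter $a$ marked with a state $o$ replaces one copy of $o$ by its $a$-successor, and unobservable letters are self-loops. Let $\mathcal B_n$ be the NFA whose states are the multisets of $n$ pairs $(q,o)$ of a state of $H$ and a state of $O$. An observable letter marked with $o$ advances both components of one pair $(q,o)$, and an unobservable letter advances the first component of one pair. Both automata start with all $n$ elements initial and have all states final. Then $\mathcal A_n$ accepts the traces of admissible scenarios, and $\mathcal B_n$ accepts the traces of realized scenarios.

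Let $\varphi$ map a trace to its template string. By Lemmata~\ref{lem:scen} and~\ref{lem:exchange}, $n\in\Spec(H)$ if and only if
\[
L(\mathcal A_n)\cap\varphi^{-1}(\varphi(L(\mathcal B_n)))\subseteq L(\mathcal B_n)\,.
\]
This is an inclusion of NFAs of size polynomial in $n$, and NFA inclusion is in \PSPACE~\cite{MS72}.
\end{proof}

\subsection{Bounded Counters}\label{ssec:counters}
For the converse, fix a tiling system $(\Theta,D,C)$ and $d\ge1$. We construct a template that is ROC for $N+1\ge2$ agents if and only if there is no solution of width $N^d$. The first step expresses solutions by counters bounded by $N$.

We use the counters $0,\dots,d$ and the set of \emph{operations} $\Op=\{\inc_j,\dec_j : 0\le j\le d\}$. A string is \emph{$N$-valid from} $c\in\{0,\dots,N\}^{d+1}$ if executing its operations from the values $c$, and ignoring its other letters, keeps all counters in $\{0,\dots,N\}$. We omit ``from $c$'' if $c=0$. Such counters can be spread over $N$ agents, each holding one bit of every counter:
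\begin{itemize}
\item[$(*)$] Let $c=c_1+\dots+c_N$ with $c_i\in\{0,1\}^{d+1}$. A string over $\Op$ is $N$-valid from $c$ if and only if it is an interleaving of $N$ strings that are $1$-valid from $c_1,\dots,c_N$, respectively.
\end{itemize}
Indeed, a counter is below $N$ exactly when one of its bits is $0$, and positive exactly when one of its bits is $1$.

Let $\Delta=\Theta\cup\{\$\}\cup\Op\cup\{\mn_j,\mx_j : 0\le j\le d\}$. The letters $\mn_j$ and $\mx_j$ claim that counter $j$ equals $0$ and $N$, respectively. Put $E_0=\Theta$ and
\[
E_j=(E_{j-1}\,\inc_j)^+\,\mx_j\,\dec_j^+\,\mn_j \qquad (1\le j\le d)\,.
\]
Let $A$ be the regular language of those strings of
\[
\mn_0\cdots\mn_d\;\inc_0^+\,\mx_0\;(E_d\,\$)^+
\]
whose projection to $\Theta\cup\{\$\}$ belongs to $L(D)$.

A \emph{counter automaton} is an NFA over $\Delta$ in which every transition also carries an element of $\Op\cup\{\varepsilon\}$. It \emph{$N$-accepts $w$ from $c$} if it has an accepting path on $w$ whose sequence of operations is $N$-valid from $c$.

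\begin{lemma}\label{lem:counter}
There is a counter automaton $B$ such that the following holds for every $N\ge1$.
\begin{enumerate}
\item Let $w\in A$. If $c\ne0$, or if $w$ has fewer than $N$ letters $\inc_0$, then $B$ $N$-accepts $w$ from $c$.
\item Some $N$-valid $w\in A$ is not $N$-accepted by $B$ if and only if there is a solution of width $N^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We say that $B$ \emph{follows} its input while it executes the operations it reads. It chooses one of two branches. In the first, it follows the input up to some letter $\mn_j$, on which it executes $\dec_j$, or up to some letter $\mx_j$, on which it executes $\inc_j$. In the second, it follows the input up to a tile $\theta$, executes nothing up to a tile $\theta'$ of the next row with $(\theta,\theta')\notin C$, and follows the input again to the end of that row. In both branches, it then accepts without further operations.

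Part 1 is due to the first branch, applied to one of the initial letters $\mn_j$ if $c\ne0$, and to $\mx_0$ otherwise.

For part 2, let $w\in A$ be $N$-valid. The first branch fails if and only if all claims in $w$ are true, that is, if and only if $\inc_0^+$ and every iteration in $E_1,\dots,E_d$ is repeated exactly $N$ times. In that case, every row has $N^d$ tiles, and at these tiles the counters $1,\dots,d$ run through $\{0,\dots,N-1\}^d$, in the same order in all rows. When the second branch resumes, its counters differ from those of $w$ by a constant vector, namely the value at $\theta$ minus the value at $\theta'$. The rest of the row contains $\mx_j$ and $\mn_j$ for every $j\ge1$. The branch is therefore $N$-valid if and only if the vector is zero, which means that $\theta$ and $\theta'$ have equal positions.

Thus $w$ is not $N$-accepted if and only if its claims are true and its projection to $\Theta\cup\{\$\}$ is a solution of width $N^d$. Every solution of this width is the projection of such a string.
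\end{proof}

\subsection{From Counters to a Template}
In the intended runs, one agent, the leader, reads a string of $A$, and the other $N$ agents hold the counters. The agents cannot communicate, but an unobservable letter that the leader skips must be read by someone else; this is how the leader executes the operations of $B$. Moreover, a violation for $N+1$ agents must not cause a violation for any other size. We therefore let its two labelings differ on all agents at once.

The observable events are $\ls$, $\alpha$, the letters of $\Delta$, and a \emph{black} copy $o^\bullet$ of each $o\in\Op$. The unobservable events are $\lend$, $\lh$, and a \emph{white} copy $o^\circ$ of each $o\in\Op$. The two superscripts extend to strings. For $w\in\Delta^*$, let $\lambda(w)$ arise by inserting $\alpha$ before every $\inc_0$, and $\rho(w)$ by inserting $o^\bullet$ before every operation $o$. Let $U$ be a string listing every white letter once, let $U_o$ be $U$ without $o^\circ$, and let $U_\varepsilon=U$.

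Consider $v\in T^*$, and write its projection to the letters of $\Delta$ and the white letters as $V_0\sigma_1V_1\cdots\sigma_\ell V_\ell$, where $\sigma_i\in\Delta$ and the $V_i$ are white strings. Put $w=\sigma_1\cdots\sigma_\ell$. We call $v$ \emph{winning} if one of the following holds:
\begin{enumerate}
\item[(W1)] some $V_i$ is longer than $U$;
\item[(W2)] $V_0=U$, and $B$ has an accepting path on $w$, carrying $o_1,\dots,o_\ell$, with $V_i=U_{o_i}$ for all $i\ge1$;
\item[(W3)] every $V_i$ equals $U$, $w\in A$, and $\PT(v)=\lambda(w)$.
\end{enumerate}
Since (W2) does not ask for validity, the winning strings form a regular language. The language $K$ has two kinds of strings.
\begin{itemize}
\item A \emph{worker string} is an interleaving of $u^\circ$ either with $\alpha$ or with $z^\bullet$, where $u,z\in\Op^*$ are $1$-valid.
\item A \emph{leader string} is a string $u^\circ\ls v$, where $u\in\Op^*$ is $1$-valid and $\PT(v)\in\overline{\lambda(A)\cup\rho(A)}$. It must also satisfy the \emph{winning requirement}: if $v$ has a letter $\lh$ after its first $\lend$, then the part of $v$ before this $\lend$ is winning.
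\end{itemize}
The language $K$ is regular, nonempty, and prefix-closed. Let $H$ be a template for it.

\begin{lemma}\label{lem:realize}
For every $N\ge1$, we have $N+1\in\Spec(H)$ if and only if $B$ $N$-accepts every $N$-valid string of $A$.
\end{lemma}
\begin{proof}
Suppose that $w=\sigma_1\cdots\sigma_\ell\in A$ is $N$-valid and not $N$-accepted. By validity and Lemma~\ref{lem:counter}(1), it has exactly $N$ letters $\inc_0$. Let $t$ arise from
\[
\ls\,U\sigma_1U\cdots\sigma_\ell U\,\lend\,\lh
\]
by inserting $\alpha\,\inc_0^\bullet$ before every $\inc_0$, and $o^\bullet$ before every other operation $o$. We label $t$ in two ways.

In $\xi$, the subsequence $\ls\lambda(w)$ is labeled $1$, and the black letters are distributed among the other $N$ agents by $(*)$. By (W3), agent $1$ can read all unobservable letters, and so $\xi$ is realized. In $\xi'$, the subsequence $\ls\rho(w)$ is labeled $1$, and every other agent gets one $\alpha$. This scenario is admissible. In a run on it, agent $1$ must read $\lend\lh$, and hence a winning string before. Condition (W1) is impossible, and so is (W3), because $\rho(w)\ne\lambda(w)$. Under (W2), the white letters read by the other agents spell $o_1\cdots o_\ell$. This string is then $N$-valid by $(*)$, and $B$ $N$-accepts $w$, a contradiction. Thus $\xi'$ is a violation.

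Conversely, suppose that $B$ $N$-accepts every $N$-valid string of $A$. Let $\xi$ be a scenario for $N+1$ agents with a given run, and let $\xi'$ be admissible with the same template string $t$. The letter $\ls$ can occur only as the first observable letter of an agent. After renaming the agents of $\xi'$, we may therefore assume that the letters $\ls$ have the same labels in both scenarios. Distribute the unobservable letters of $\xi'$ as in the given run. Every agent then reads a string of $K$, except that the winning requirement may fail. Hence we may assume that
\[
t=t_0\,\lend\,t_1\,\lh\,t_2\,,
\]
with no $\lend$ in $t_0$ and no $\lh$ in $t_1$. The first $\ls$ of $t$ precedes all letters $\lend$ and $\lh$; let its label be $1$.

If $t_0\lend t_1$ contains a second $\ls$, say with label $2$, give all letters $\lend$ and the letters $\lh$ of $t_0$ to agent $1$, and the other letters $\lh$ to agent $2$. No agent then reads $\lh$ after $\lend$, and $\xi'$ is realized.

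Otherwise, agent $1$ reads the displayed $\lend$ and $\lh$ in the given run, and the string $v$ that it reads between $\ls$ and $\lend$ is winning. It suffices to distribute the unobservable letters of $t_0$ so that agent $1$ reads a winning string in $\xi'$ as well, while the white letters of every other agent stay $1$-valid. Agent $1$ can then take all later unobservable letters.

In both scenarios, all letters of $\Delta$ in $t_0$ are labeled $1$. Hence the given distribution works if $v$ satisfies (W1) or (W2). Let $v$ satisfy (W3), with $w=\sigma_1\cdots\sigma_\ell\in A$. The letters of $t_0$ after $\ls$ that $\xi'$ labels $1$ form a string of $\overline{\lambda(A)\cup\rho(A)}$ whose projection to $\Delta$ is $w$. Now $w$ ends with $\$$, and no operation directly follows $\$$ in a string of $A$. This string is therefore $\lambda(w)$ or $\rho(w)$. In the first case, the given distribution works again, and so we assume the second.

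Suppose that, in the given run, another agent reads a white letter of $t_0$ after $\ls$. Then giving all white letters after $\ls$ to agent $1$ establishes (W1). Otherwise, the white letters and the letters of $\Delta$ between $\ls$ and $\lend$ spell $U\sigma_1U\cdots\sigma_\ell U$. Let $c$ be the sum of the bit vectors that the other $N$ agents reach by their white letters before $\ls$. If $B$ $N$-accepts $w$ from $c$ by a path carrying $o_1,\dots,o_\ell$, then, by $(*)$, these agents can read $o_i^\circ$ from the copy of $U$ after $\sigma_i$, for all $i$. Agent $1$ reads the rest and satisfies (W2).

It remains to show that $B$ does $N$-accept $w$ from $c$. Let $w$ have $k$ letters $\inc_0$. Since $t_0$ contains $\lambda(w)$, it has at least $k$ letters $\alpha$. In $\xi'$, their labels are distinct and differ from $1$, and hence $k\le N$. By Lemma~\ref{lem:counter}(1), we may assume $c=0$ and $k=N$. Then, in $\xi'$, every agent other than $1$ has $\alpha$ as its only observable letter. All black letters of $t_0$ thus belong to $\rho(w)$, and so they spell the operations of $w$. In $\xi$, the same letters are read by the $N$ agents other than $1$. By $(*)$, $w$ is $N$-valid, and therefore $N$-accepted.
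\end{proof}

\begin{theorem}\label{thm:spectra}
A set $S$ of positive integers is the spectrum of a template if and only if $1\in S$ and membership of $n$ in $S$ is decidable in space polynomial in $n$.
\end{theorem}
\begin{proof}
Every spectrum contains $1$, and the space bound is Proposition~\ref{prop:upper}. Conversely, choose $d\ge1$ such that $N+1\in S$ is decidable in space $O(N^d)$. With a sufficiently large tape alphabet, a Turing machine confined to $N^d$ blank cells can compute $N$ and accept exactly if $N+1\notin S$. Take its tiling system from Lemma~\ref{lem:tiling}. By Lemmata~\ref{lem:counter}(2) and~\ref{lem:realize}, the template constructed above has spectrum $S$.
\end{proof}

In particular, every finite or cofinite set containing $1$ is a spectrum, and so is the set consisting of $1$ and the primes.

\begin{corollary}\label{cor:fixed}
For every fixed template, deciding ROC for a number of agents given in binary is in \EXPSPACE. For some fixed template, it is \EXPSPACE-complete.
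\end{corollary}
\begin{proof}
Membership follows from Proposition~\ref{prop:upper}. By padding, there is an \EXPSPACE-complete language $X\subseteq\{0,1\}^*$ decidable in space $2^{O(\ell)}$ on inputs of length $\ell$. Apply Theorem~\ref{thm:spectra} to the set consisting of $1$ and the numbers with binary expansion $10z$, where $z\in X$.
\end{proof}

\section{Group ROC Verification is \TWOEXP-Complete}\label{sec:complete}
In Section~\ref{sec:spectra}, only the number of agents holding each bit mattered. To gain another exponential, we use their identities, and let $N$ agents store an address of $N$ bits.

Fix a tiling system $(\Theta,D,C)$ and $m\ge2$, and put
\[
N=2^m-1\qquad\text{and}\qquad n=N+m+1\,.
\]
We construct, in time polynomial in $m$ and in the size of the tiling system, a template that is ROC for $n$ agents if and only if there is no solution of width $2^N$. The construction is independent of that of Section~\ref{sec:spectra}.

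\subsection{Transcripts and Schedules}
A \emph{symbol} is a tuple $(p,\theta,b,b')$ of a \emph{type} $p\in\{0,1,2\}$, a tile $\theta$, and two bits. A \emph{sweep} is a string of $N$ symbols of the same type. Its bits $b$, least significant first, form its \emph{address}, and its bits $b'$ form its \emph{next address}. A \emph{transcript} is a sequence of sweeps whose types form a string of $(01)^*02$ and that satisfies:
\begin{enumerate}
\item[(T1)] in each sweep, all symbols have the same tile, and the next address is the address plus one modulo $2^N$;
\item[(T2)] the first address and the last next address are $0$;
\item[(T3)] the \emph{tile string}, which lists one tile per sweep and has $\$$ after each sweep with next address $0$, is in $L(D)$.
\end{enumerate}
The letters $\$$ divide the sweeps into rows. If the ends of the sweeps are marked, a DFA of polynomial size that does not depend on $N$ checks (T1)--(T3).

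A \emph{schedule} assigns the symbols of each sweep bijectively to $N$ \emph{workers}. The \emph{identity schedule} always assigns the $i$-th symbol to worker $i$. A schedule is \emph{faulty} if
\begin{enumerate}
\item[(F1)] two workers occur in opposite orders in two consecutive sweeps; or
\item[(F2)] the bit $b'$ of a worker in some sweep differs from its bit $b$ in the next sweep; or
\item[(F3)] there are a sweep with tile $\theta$ and a sweep of the next row with tile $\theta'$ such that $(\theta,\theta')\notin C$ and each worker has the same bit $b$ in both.
\end{enumerate}

A \emph{verifier} has finitely many control states, among them an initial one and some accepting ones, and a list of \emph{rules} $(q,z,\sigma,q',z')$. Here $q,q'$ are control states, $\sigma$ is a symbol, and $z,z'\in\{\square,0,1\}$. Every worker has a cell, initially $\square$. A computation on a transcript with a schedule applies one rule to each symbol $\sigma$ in turn. The rule changes the control state from $q$ to $q'$, and the cell of the scheduled worker from $z$ to $z'$. The computation accepts if it ends in an accepting state.

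\begin{lemma}\label{lem:verifier}
\begin{enumerate}
\item If a transcript has a schedule that is not faulty, then its tile string is a solution of width $2^N$. Every such solution is the tile string of a transcript whose identity schedule is not faulty.
\item One can compute in polynomial time a verifier that has an accepting computation on a transcript with a schedule if and only if the schedule is faulty.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Without (F1), the workers have the same order in all sweeps. Without (F2) as well, the addresses count from $0$ modulo $2^N$, so that every row has $2^N$ sweeps. Then (F3) says that two tiles at equal positions of consecutive rows are not related by $C$. Conversely, given a solution, take one sweep per tile, with the position of the tile in its row, counted from $0$, as the address. The number of sweeps is even, and so the types can be chosen in $(01)^*02$.

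2) The verifier recognizes a new sweep by the change of type, and the last sweep of a row by its bits $b'$. It guesses a fault. For (F1), it writes $0$ and later $1$ into two cells during one sweep, and checks that it meets $1$ before $0$ in the next sweep. For (F2), it stores one bit $b'$, and compares it with $b$ when it meets the nonblank cell in the next sweep. For (F3), it stores all bits $b$ of one sweep in the cells and the tile in its control state, and compares them with a guessed sweep of the next row.
\end{proof}

We number the rules of this verifier $1,\dots,k-1$. The additional index $k$ stands for ``no rule''.

\subsection{The Template}
The $n$ agents are meant to become $N$ workers, one leader that holds the control state of the verifier, and $m$ registers that count the symbols of a sweep. For each symbol, the template string offers $k$ letters. A worker reads one of them and the leader reads the others, and so the two agree on a rule. The labels of the scenario determine the schedule.

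The observable events are $\ls,a_0,a_1,a_2$. The unobservable events are the \emph{setup letters} $x_1,\dots,x_m$, $g$, $r_0,\dots,r_m$ and the \emph{main letters}. The latter are the symbols, $\lc$, $\lh$, and
\[
e_p,\quad \#_p,\quad y_{p,1},\dots,y_{p,k},\quad f_j,\quad \langle j,0\rangle,\quad \langle j,1\rangle
\]
for $p\in\{0,1,2\}$ and $j\in[m]$. The main letters are meant to follow the \emph{protocol} $\Pi$, defined by
\begin{align*}
\mathit{flip}_{j,b} &= \langle j,b\rangle\; f_j^*\; \langle j,1-b\rangle\,,\\
\mathit{step} &= \textstyle\bigcup_{j\in[m]} \mathit{flip}_{1,1}\cdots\mathit{flip}_{j-1,1}\;\mathit{flip}_{j,0}\,,\\
\mathit{frame}_p &= S_p\; e_p^*\;\mathit{step}\; Y_p\;\lc\,,\\
\mathit{round}_p &= \mathit{frame}_p^+\;\mathit{flip}_{1,1}\cdots\mathit{flip}_{m,1}\;\#_p\,,\\
\Pi &= (\mathit{round}_0\,\mathit{round}_1)^*\,\mathit{round}_0\,\mathit{round}_2\,.
\end{align*}
Here $S_p$ is the set of symbols of type $p$, and $Y_p$ is the set of subsequences of $y_{p,1}\cdots y_{p,k}$. The factor of a frame taken from $Y_p$ is its \emph{block}. A block is \emph{full} if it has length $k$, and \emph{closed} once its $\lc$ has occurred. The definition directly gives a DFA for $\overline\Pi$, with all states final and of polynomial size, in which $e_p$ and $f_j$ occur only on self-loops.

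We now describe the template $H$. One component of its state restricts the observable letters of an agent to the language
\begin{equation}\label{eq:obs}
\overline{\ls\,(a_0a_1)^*\,a_0a_2}\,.
\end{equation}
A second component holds the \emph{role} of the agent; on it, the letters $a_p$ are self-loops. It has a state $\top$ that loops on all letters, and an agent \emph{objects} to a letter if the letter takes it to $\top$. Transitions that are not mentioned are undefined.

\emph{Idle agents.} An agent is initially idle. It becomes a trainee by $\ls$, a leader by $r_0$, and register $j$ by $r_j$, for $j\in[m]$. An idle agent objects to all main letters.

\emph{Trainees.} A trainee may read $x_1x_2\cdots x_m\,g$, and then it becomes a worker. It may instead read one of the \emph{helper strings} $x_ix_ix_{i+1}\cdots x_m$, for $i\in[m]$, and remain a trainee. It objects to all main letters, to $g$ if it has read no letter $x_i$, and to $x_i$ if it has read some $x_j$ with $j>i$.

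\emph{Registers.} Register $j$ holds a bit, initially $0$, which it flips by reading $f_j$. It objects to $\langle j,b\rangle$ if its bit is not $b$, and it objects to $r_j$ and to $\ls$.

\emph{Workers.} A worker can always read $e_0,e_1,e_2$, and it objects to all $x_i$. It remembers the type $p$ of the last letter $y_{p,j}$ it has read, initially $1$. It is \emph{due for} $p$ if it remembers a type other than $p$. A worker due for $p$ objects to $\#_p$ and can read $y_{p,k}$. It can read $y_{p,j}$ with $j<k$ subject to the following \emph{discipline}, tracked by a third component of constant size. The letters of the forms $e$, $a$, and $y$ that the agent has read since its initial state, including the new one, must form a string
\begin{equation}\label{eq:disc}
e_{p_1}a_{p_1}e_{p_1}y_{p_1,j_1}\;\cdots\; e_{p_\ell}a_{p_\ell}e_{p_\ell}y_{p_\ell,j_\ell}\,,
\end{equation}
where $j_1,\dots,j_\ell$ are rules, the first expects the cell value $\square$, and each later one expects the value written by its predecessor.

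\emph{Leaders.} A leader runs the DFA for $\overline\Pi$. It can read the letters that this DFA allows, with two exceptions. It cannot read an allowed $e_p$ or $f_j$, and it can read an allowed $\lc$ only after exactly $k-1$ letters of the current block. The index of the missing letter is its \emph{choice} in that frame. The leader objects to $\ls$ and to every unobservable letter that the DFA does not allow, except for $\lh$ after $\#_2$. After $\#_2$, it objects to $\lh$ if both of the following hold, and otherwise it cannot read $\lh$:
\begin{itemize}
\item its symbols, with one sweep per round, pass the check of (T1)--(T3);
\item its choices are rules for these symbols whose control states form a path from the initial to an accepting state.
\end{itemize}

The template is deterministic and computable in polynomial time. An agent that has not yet read $\ls$ can read it in every role, and the letters $a_p$ are restricted only by~\eqref{eq:obs}. Hence $\PT(K)$ is the language~\eqref{eq:obs}, and we have:
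\begin{itemize}
\item[$(\dagger)$] If a run on a prefix of an admissible scenario takes an agent to $\top$, then it extends to a run on the whole scenario.
\end{itemize}
Indeed, that agent can read all remaining unobservable letters. A violation must therefore leave no opportunity to object.

\subsection{Enforcing the Roles and the Protocol}
A configuration of the $n$ agents is \emph{standard} if it consists of one leader, one register of each index, and $N$ workers, and no main letter has been read. The helper strings serve to bound the number of workers by $N$.

\begin{lemma}\label{lem:setup}
Consider an admissible scenario for $n$ agents without main letters.
\begin{enumerate}
\item If no run on it ends with an agent that is idle, a trainee, or in $\top$, then every run ends in a standard configuration.
\item If its template string is $\ls^Nx_1^N\cdots x_m^N\,g^N\,r_m\cdots r_1r_0$, then it has a run, and every run ends in a standard configuration.
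\end{enumerate}
\end{lemma}
\begin{proof}
1) By $(\dagger)$, no run on a prefix contains an objection. Fix a run. No $r_j$ occurs twice, since the reader of the first occurrence could object to the second. Hence at most $m+1$ agents are not workers, and their roles are distinct. It remains to exclude that there are $2^m$ or more workers.

Every worker has read $x_1\cdots x_mg$, and these are all occurrences of these letters. All letters $x_1$ come first, then all $x_2$, and so on, and all letters $g$ come last; otherwise a trainee or a worker could object. Suppose that there are at least $2^m$ workers, and call $2^m$ of them \emph{fresh}. We change the run before the first $g$. For $i=1,\dots,m$, split the fresh agents into pairs. In each pair, give both letters $x_i$ to the agent whose own $x_i$ comes first. This agent stops being fresh and keeps its letters $x_{i+1},\dots,x_m$, so that it reads a helper string. In the end, one agent is still fresh. It has read no $x_i$ and objects to the first $g$, a contradiction.

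2) There is a run in which all trainees read $x_1\cdots x_mg$. Consider any run. Nobody can object before the first $g$. Let $n_i$ be the number of trainees that read none of $x_1,\dots,x_i$, so that $n_0=N$. A trainee reads at most two letters $x_i$, and at most one if it has read some $x_j$ with $j<i$. Hence
\[
N\le (N-n_{i-1})+2(n_{i-1}-n_i)\,,
\]
that is, $n_i\le n_{i-1}/2$. Since $N<2^m$, we get $n_m=0$, and nobody objects to $g$. The $N$ letters $g$ thus turn all trainees into workers. Each of the letters $r_m,\dots,r_0$ can then be read only by an idle agent.
\end{proof}

A string $u\in\overline\Pi$ is \emph{legal} if
\begin{enumerate}
\item[(L1)] before every letter $\langle j,b\rangle$, the number of letters $f_j$ is congruent to $b$ modulo $2$;
\item[(L2)] every closed block has length $k-1$ or $k$;
\item[(L3)] every completed round has $N$ blocks, all of them full.
\end{enumerate}
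Prefixes of legal strings are legal. Under (L1), the parities of the letters $f_1,\dots,f_m$ form a binary counter that is $0$ at the start of each round and grows by one in each $\mathit{step}$. A round of a legal string, completed or not, therefore has at most $N$ blocks.

\begin{lemma}\label{lem:main}
Consider an admissible scenario with template string $t_0t_1$ and a run on $t_0$ that ends in a standard configuration. Assume that deleting the letters $a_p$ from $t_1$ gives a legal string $u$.
\begin{enumerate}
\item In every extension of the run to $t_1$, nobody objects. The leader reads $k-1$ letters of each closed block, and all letters of $u$ outside the blocks except $e_p$ and $f_j$. In each completed round, every worker reads exactly one block letter.
\item There is an extension to $t_1$ in which the leader reads all letters of the unclosed block, if there is one.
\item Let the scenario continue admissibly with a letter $z\notin\{a_0,a_1,a_2\}$ such that $uz$ is not legal. If $uz\in\overline\Pi$ and \textup{(L2)} fails, then no extension reads $z$. Otherwise, unless $u\in\Pi$ and $z=\lh$, some extension ends with an objection to $z$.
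\end{enumerate}
\end{lemma}
\begin{proof}
1) We argue by induction along $u$. As long as nobody objects, only register $j$ can read $f_j$, only workers can read $e_p$, only workers and the leader can read block letters, and only the leader can read the other letters. The DFA of the leader is thus in the state reached on the current prefix of $u$, except that it may be at an earlier position of the current block. In both cases it allows the next letter of $u$, and the leader does not object. The registers do not object by (L1). At the start of a round of type $p$, all workers are due for $p$, and each can read at most one block letter in the round. At $\#_p$, by (L3), each of $N$ full blocks has left one letter to a worker. Hence every worker has read one, and none objects.

2) Give $y_{p,k}$ of each closed full block to a worker due for $p$, and all other block letters to the leader. Such a worker exists, because a round has at most $N$ blocks. Give the letters $e_p$ to any worker, and the remaining letters to their only possible readers. The discipline is never invoked.

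3) If $uz\in\overline\Pi$ and (L2) fails, then $z=\lc$ follows a block with fewer than $k-1$ letters. By part 1, nobody is in $\top$, and so nobody can read it. In the other cases, take the extension of part 2. If $z=\ls$, then its label is an agent that has not read $\ls$, that is, the leader or a register, and this agent objects. If $z\ne\ls$ and $uz\notin\overline\Pi$, then the leader objects, unless $u\in\Pi$ and $z=\lh$. If $uz\in\overline\Pi$ and (L1) fails, a register objects. Finally, if (L3) fails, then $z=\#_p$ ends a round with fewer than $N$ full blocks, and some worker is still due for $p$ and objects.
\end{proof}

\subsection{Hardness}

\begin{lemma}\label{lem:sound}
If there is a solution of width $2^N$, then $H$ has a violation for $n$ agents.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:verifier}(1), there is a transcript whose identity schedule is not faulty. Take a legal string of $\Pi$ whose symbols form this transcript and that has two letters $e_p$ in each frame, and insert $a_p$ between these two letters. Put the string of Lemma~\ref{lem:setup}(2) in front, append $\lh$, and label the letters $\ls$ by $1,\dots,N$. Every schedule now defines an admissible scenario, in which the letter $a_p$ of a frame is labeled by the worker scheduled for its symbol. Let $\xi'$ be the scenario of the identity schedule, and let $\xi$ arise from it by exchanging the first two workers in the first sweep.

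The schedule of $\xi$ has the fault (F1), and so the verifier has an accepting computation for it. In each frame, let the scheduled worker read $e_pa_pe_p$ and the letter $y_{p,j}$, where $j$ is the rule applied to the symbol of the frame. Let the leader read the rest of the block. The workers obey the discipline, and the leader can object to $\lh$. Hence $\xi$ is realized.

Suppose that $\xi'$ has a run. By Lemmata~\ref{lem:setup}(2) and~\ref{lem:main}(1), nobody objects before $\lh$, and so $\lh$ is read by the leader. Its choices are therefore rules. The block letters read by the workers have these indices, and thus every worker obeys~\eqref{eq:disc}. In each round, worker $i$ consequently reads its block letter after its letter $a_p$, that is, in the $i$-th frame or later. The workers use distinct frames, and hence worker $i$ uses exactly the $i$-th. The choices then form an accepting computation for the identity schedule, which contradicts Lemma~\ref{lem:verifier}(2).
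\end{proof}

\begin{lemma}\label{lem:compl}
If $H$ has a violation for $n$ agents, then its template string contains, as a subsequence, a transcript whose tile string is a solution of width $2^N$.
\end{lemma}
\begin{proof}
Let $\xi'$ be a violation, and let $\xi$ be a similar scenario with a given run. After renaming agents, the letters $\ls$ have the same labels in both. Let $t_0$ be the longest prefix of the template string without main letters. On $t_0$, the labels of the letters $a_p$ affect neither the possible distributions of the unobservable letters nor the roles they lead to. Since $\xi'$ is not realized, a main letter follows $t_0$. Idle agents and trainees object to it. By $(\dagger)$ and Lemma~\ref{lem:setup}(1), every run on $t_0$, in either scenario, thus ends in a standard configuration.

Delete the letters $a_p$ from the rest of the template string, and let $u$ be the longest legal prefix of the result. By Lemma~\ref{lem:main}(2), applied to $\xi'$, some letter $z$ follows $u$. The given run on $\xi$ reads $z$, and by $(\dagger)$ no run on a prefix of $\xi'$ objects to it. Lemma~\ref{lem:main}(3) therefore leaves only the case $u\in\Pi$ and $z=\lh$. In the given run, the leader objects to this $\lh$. Hence the symbols of $u$ form a transcript, all choices are rules, and every worker obeys~\eqref{eq:disc} up to its block letter in the last round.

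Consider the $\ell$-th round, of type $p$. Worker $i$ reads its block letter of this round in some frame $\beta_\ell(i)$, and it reads $e_pa_pe_p$ before. These three letters lie in the $\ell$-th round, because they follow its block letter of the previous round, if any, and $e_p$ does not occur in that round. They precede the whole block of $\beta_\ell(i)$, because blocks contain no $e_p$. There are no further letters $a_0,a_1,a_2$ before this $\lh$: only the workers have read $\ls$, they obey~\eqref{eq:disc}, and $a_2$ is the last observable letter of an agent.

The $\ell$-th round thus contains exactly $N$ observable letters, all equal to $a_p$. In $\xi'$, their labels are workers, and they are distinct, because no string of~\eqref{eq:obs} contains $a_pa_p$. Let $\pi_\ell(i)$ be the label in $\xi'$ of the letter that $\xi$ labels $i$. Then $\pi_\ell$ permutes the workers. Assigning the symbol of frame $\beta_\ell(i)$ to worker $\pi_\ell(i)$, for all $\ell$ and $i$, gives a schedule.

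Suppose that this schedule is faulty, and take an accepting computation of the verifier. We modify the given run as follows. In the $\ell$-th round, worker $\pi_\ell(i)$ takes over the letters $e_p$ and $a_p$ of worker $i$. From the block of $\beta_\ell(i)$, it reads the letter whose index is the rule applied to the symbol of this frame, and the leader reads the other letters. Nothing else changes. All workers obey the discipline, and so we obtain a run on a prefix of $\xi'$ in which the leader objects to $\lh$. By $(\dagger)$, $\xi'$ is realized, a contradiction. Hence the schedule is not faulty, and Lemma~\ref{lem:verifier}(1) applies.
\end{proof}

\begin{theorem}\label{thm:complete}
Group ROC verification, with a deterministic template and the number of agents in binary, is \TWOEXP-complete. It is hard even if $|\To|=4$.
\end{theorem}
\begin{proof}
If $H$ has the state set $Q$, then $L_n$ has a DFA with $|Q|^n$ states and $n|T|$ events. ROC is decidable in space polynomial in the size of the plant automaton~\cite[Thm.~7]{ROC}, which gives membership.

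For hardness, fix a language in \TWOEXP and an input $z$. Let $M_z$ be a Turing machine that writes $z$ on a blank tape and decides its membership. Choose $m\ge2$, polynomial in $|z|$, so that $2^{2^m-1}$ cells suffice for $M_z$. Apply the construction to $m$ and to the tiling system of $M_z$ from Lemma~\ref{lem:tiling}. The template and the binary expansion of $n=2^m+m$ are computable in polynomial time. By Lemmata~\ref{lem:scen}, \ref{lem:sound}, and~\ref{lem:compl}, $z$ belongs to the language if and only if $n\notin\Spec(H)$. Finally, \TWOEXP is closed under complement.
\end{proof}

By the space hierarchy theorem, Problem~\ref{prob:group} is not in \EXPSPACE. This excludes every space bound $n^{q(|H|)}$ with a polynomial $q$. Table~\ref{tab:summary} compares the three ways of presenting the input.

\begin{table}
\caption{The complexity of ROC, with $n$ in binary.}
\label{tab:summary}
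\centering
\begin{tabular}{ll}
\toprule
Input & Complexity\\
\midrule
plant automaton & \PSPACE-complete~\cite{ROC}\\
$n$, for a fixed template & in \EXPSPACE; complete\\
 & for some template (Cor.~\ref{cor:fixed})\\
template and $n$ & \TWOEXP-complete (Thm.~\ref{thm:complete})\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:long}
For every $m\ge2$ and $n=2^m+m$, there is a template with $O(m^2)$ states that is not ROC for $n$ agents and all of whose violations for $n$ agents have length at least $2^{2^{n/2}}$.
\end{corollary}
\begin{proof}
Let the tiles be pairs of bits, so that a row of width $W$ holds two binary numbers. Let $D$ check that the second number of each row is the first plus one modulo $2^W$, and that the first number of the first row and the second number of the last row are $0$. Let $C$ equate the second number of a row with the first number of the next. Solutions of width $W$ exist, and they have at least $2^W$ rows. For this fixed tiling system, $H$ has $O(m^2)$ states. Apply Lemmata~\ref{lem:sound} and~\ref{lem:compl}, noting that $N\ge n/2$.
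\end{proof}

\begin{remark}
In the minimal DFA for~\eqref{eq:obs}, every event labels just one transition. Any two similar admissible scenarios of our hard instances therefore have the same trace, and the inclusion tested in Proposition~\ref{prop:upper} always holds for them. Their difficulty lies entirely in the identities of the agents. In particular, the hypothesis $k\in\Spec(H)$ cannot be dropped from Lemma~\ref{lem:exchange}.
\end{remark}

\section{Conclusion}\label{sec:concl}
For identical agents without shared events, the dependence of ROC on the size of the group is subject to exactly two constraints: ROC holds for one agent, and it is decidable in space polynomial in the number of agents. Every pattern that meets these constraints occurs for some template. A guarantee of maximal permissiveness obtained through ROC for one size can thus not be carried over to another size without further assumptions on the template.

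Counting the agents is exact from the first size $k\ge2$ at which ROC holds. It does not yield a general algorithm: with a deterministic template and a binary number of agents as the input, the problem is \TWOEXP-complete, and the algorithm of~\cite{ROC} on the full product already attains this class.

Our templates are built for the reductions and say nothing about how often such behavior arises in applications. The hard instances of Theorem~\ref{thm:complete} have four observable template events, but the number of their unobservable events grows with the input. We do not know whether the lower bound holds over a fixed template alphabet.

\begin{thebibliography}{99}
\bibitem{LCL19} Y.~Liu, K.~Cai, and Z.~Li, ``On scalable supervisory control of multi-agent discrete-event systems,'' \emph{Automatica}, vol.~108, 108460, 2019.
\bibitem{LKL22} Y.~Liu, J.~Komenda, and Z.~Li, ``Supervisory control of multi-agent discrete-event systems with partial observation,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~1867--1872, 2022.
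\bibitem{ROC} T.~Masopust, ``Deciding relabeling observation consistency in multi-agent discrete-event systems,'' arXiv:2608.18866, 2026.
\bibitem{EK00} E.~A. Emerson and V.~Kahlon, ``Reducing model checking of the many to the few,'' in \emph{Proc. CADE}, 2000, pp.~236--254.
\bibitem{GS92} S.~M. German and A.~P. Sistla, ``Reasoning about systems with many processes,'' \emph{J. ACM}, vol.~39, no.~3, pp.~675--735, 1992.
\bibitem{LOC} T.~Masopust, ``Complexity of local observation consistency in discrete-event systems,'' arXiv:2608.10111, 2026.
\bibitem{MOC} S.~Miao, J.~Komenda, T.~Masopust, and Y.~Ji, ``Supervisory control under partial observation: Where observation consistency becomes decidable,'' arXiv:2609.27899, 2026.
\bibitem{RL06} K.~Rohloff and S.~Lafortune, ``The verification and control of interacting similar discrete-event systems,'' \emph{SIAM J. Control Optim.}, vol.~45, no.~2, pp.~634--667, 2006.
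\bibitem{JS74} N.~D. Jones and A.~L. Selman, ``Turing machines and the spectra of first-order formulas,'' \emph{J. Symbolic Logic}, vol.~39, no.~1, pp.~139--150, 1974.
\bibitem{CMNPS11} I.~Chatzigiannakis, O.~Michail, S.~Nikolaou, A.~Pavlogiannis, and P.~G. Spirakis, ``Passively mobile communicating machines that use restricted space,'' \emph{Theoret. Comput. Sci.}, vol.~412, 2011, arXiv:1012.2440.
\bibitem{MS72} A.~R. Meyer and L.~J. Stockmeyer, ``The equivalence problem for regular expressions with squaring requires exponential space,'' in \emph{Proc. SWAT}, 1972, pp.~125--129.
\bibitem{MS94} A.~J. Mayer and L.~J. Stockmeyer, ``The complexity of word problems---this time with interleaving,'' \emph{Inform. and Comput.}, vol.~115, no.~2, pp.~293--311, 1994.
\bibitem{Jancar95} P.~Jan\v{c}ar, ``Undecidability of bisimilarity for Petri nets and some related problems,'' \emph{Theoret. Comput. Sci.}, vol.~148, no.~2, pp.~281--301, 1995.
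\bibitem{Hirshfeld93} Y.~Hirshfeld, ``Petri nets and the equivalence problem,'' in \emph{Proc. CSL 1993}, LNCS~832, pp.~165--174.
\bibitem{vEB97} P.~van Emde Boas, ``The convenience of tilings,'' in \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997, pp.~331--363.
\end{thebibliography}

\end{document}
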